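# On the base of the exponent for split-cut proofs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dash proved that split-cut proofs have exponential length in the worst case. We study the base of the exponent. For every fixed $\varepsilon>0$ and all large even $N$, a random construction gives infeasible systems of $N^{O(1/\varepsilon^2)}$ clause inequalities in $N$ 0-1 variables that need $2^{(1/2-\varepsilon)N}$ split cuts. For mixed systems we determine the worst case up to a factor of two. An explicit system of polynomial size, with $n$ 0-1 variables, $O(n/\log n)$ further bounded variables and $O(n)$-bit coefficients, needs $2^{n-1}$ split cuts, and $2^n-1$ suffice. Both lower bounds extend to branch-and-cut proofs that branch on arbitrary split disjunctions. The coefficients in the proofs are unrestricted.

**Key words.** cutting-plane proof, split cut, branch-and-cut, general disjunction, complete enumeration.

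## 1 Introduction

A *split cut* for a polyhedron $P$ is an inequality valid for both $P\cap\{\pi^Tz\le\beta\}$ and $P\cap\{\pi^Tz\ge\beta+1\}$, where $\pi$ and $\beta$ are integral and $\pi$ vanishes on the continuous variables [6]. Gomory-Chvátal, lift-and-project, mixed-integer rounding and Gomory mixed-integer cuts all have this form. If the integer variables of an infeasible bounded system are $n$ 0-1 variables, then $2^n-1$ split cuts refute it by imitating complete enumeration. We ask how much of this work can be saved when the system has polynomial size.

Building on work of Pudlák [21] and on his own earlier paper [8], Dash [9] showed that the clique-coloring system on $n$ nodes needs $2^{\Omega((n/\log n)^{1/3})}$ split cuts. In terms of the number $N$ of variables, this is $2^{N^{1/6-o(1)}}$. His bound also covers branch-and-cut proofs that branch on single variables.

Later lower bounds for semantic cutting planes [11] apply to split cuts as well. They include bounds for lifted formulas [14, 20] and for random formulas of logarithmic width [13, 18, 22], and a bound of the form $2^{\Omega(N)}$ is stated in [10]. For branching on general disjunctions [3], Fleming et al. [12] treated bounded coefficients, and Gläser and Pfetsch [15] proved bounds of the form $2^{N^{\Omega(1)}}$ for arbitrary coefficients.

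Explicit bases are known in other settings. Beck and Impagliazzo [4] obtained a base approaching $3/2$ for resolution, which split cuts simulate. Bounds of order $2^n/n$ hold for a system with exponentially many inequalities [5, 7]. Dadush and Tiwari [7] transferred their bound to a compact formulation with $n$ continuous variables $y_i\ge|x_i-1/2|$. That result concerns branching alone, since the $n$ split cuts $y_i\ge1/2$ make the formulation empty.

We prove two results.

* There are pure 0-1 systems with $N$ variables and $N^{O(1/\varepsilon^2)}$ inequalities for which every split-cut proof has length at least $2^{(1/2-\varepsilon)N}$ (Corollary 14). These systems are chosen at random.
* There are explicit polynomial-size systems with $n$ 0-1 variables and $O(n/\log n)$ other variables for which every split-cut proof has length at least $2^{n-1}$ (Corollary 19). This is $2^{N-O(N/\log N)}$ in the total number of variables. The other variables may be continuous or integer, and some of them range over intervals of length $2^{O(n)}$.

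Both bounds hold for branch-and-cut proofs with arbitrary split cuts and arbitrary split disjunctions. The worst-case base is therefore exactly $2$ for mixed systems. For pure 0-1 systems we show only that it lies between $\sqrt2$ and $2$.

Section 2 reduces all these proofs to one kind of tree. Section 3 describes the two systems, and Sections 4 and 5 contain the lower bounds.

## 2 Notation and Definitions

Logarithms are to base 2, $[r]=\{1,\dots,r\}$, and $\|\cdot\|$ is the maximum norm. Let $P\subseteq\mathbb R^N$ be given by a finite system of inequalities, with some or all variables declared integer.

A *split-cut proof* of length $L$ for $P$ is a sequence of $L$ inequalities ending in $0\le-1$, each of which is a split cut for the intersection of $P$ with the earlier ones.

A *branch-and-cut proof* is a finite rooted tree of polyhedra with $P$ at the root and the empty set at every leaf. A node with one child passes to it by adding a split cut. A node with two children passes to them by adding the two sides of a split disjunction. The *size* of the proof is the number of leaves plus the number of cuts.

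**Definition 1** *A* halfspace *is the solution set of one linear inequality, strict or not, with real coefficients. A* halfspace tree *for $P$ is a finite rooted binary tree whose edges are labelled by halfspaces so that:*

*(i) at each internal node, every point of $\mathbb Z^N$ lies in exactly one of the two outgoing labels;*

*(ii) for each leaf, no point of $P$ lies in all the labels on the path to that leaf.*

The next lemma is the usual simulation of cuts by branching; see [2, 3].

**Lemma 2** *A branch-and-cut proof with $\ell$ leaves and $s$ cuts gives a halfspace tree with $\ell+2s$ leaves. A split-cut proof of length $L$ gives one with $2L$ leaves.*

**Proof** Replace the addition of a cut $c^Tz\le c_0$ by a node with outgoing labels $c^Tz\le c_0$ and $c^Tz>c_0$. Continue the proof below the first edge. Below the second, branch on the disjunction from which the cut was derived. Both resulting sets are empty, so this adds two leaves. For the last cut $0\le-1$ of a split-cut proof, branch on its disjunction directly. ∎

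**Lemma 3** *Let $P$ be a polytope with coordinates $x_1,\dots,x_n\in[0,1]$, declared integer, and possibly others. If no point of $P$ has $x\in\{0,1\}^n$, then $P$ has a split-cut proof of length $2^n-1$.*

**Proof** For $u\in\{0,1\}^i$ let $\sigma_u=\sum_{l\le i}|x_l-u_l|$, which is an affine function on $P$. If $i=n$, then $\sigma_u>0$ on $P$. Suppose $i<n$ and both $\sigma_{u0}$ and $\sigma_{u1}$ are positive on the current polytope. Then $\sigma_u$ is positive on its faces $x_{i+1}=0$ and $x_{i+1}=1$. By compactness, $\sigma_u\ge c_u$ is a split cut for some $c_u>0$. Add these cuts for $i=n-1,\dots,0$. The last one is $0\le-1$ after scaling. ∎

## 3 The inequality systems

### 3.1 A pure 0-1 system

Fix $0<\varepsilon<1/2$, let $n$ be large, and put

$$b=\lceil(7/\varepsilon)\log n\rceil,\qquad d=\lceil6/\varepsilon\rceil,\qquad w=\lceil2n/b\rceil,\qquad M=2n2^b .$$

Then $w\le n$ and $M\le2^{2b}$. Choose affine maps $\phi_j,\psi_j:\mathbb F_2^n\to\mathbb F_2^b$ for $j\in[M]$ as follows. Each output bit is a uniform random constant plus the sum of $d$ uniform random variables, drawn with repetition. All choices are independent. By the rank of an affine map we mean the rank of its linear part.

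**Lemma 4** *With probability $1-o(1)$ the following hold.*

*(a) For all $x,y\in\mathbb F_2^n$ there is a $j$ with $\phi_j(x)=\psi_j(y)$.*

*(b) Every $\phi_j$ and every $\psi_j$ has rank at least $b/2$.*

*(c) For every $J\subseteq[M]$ with $|J|=w$, the maps $(\phi_j)_{j\in J}$ and $(\psi_j)_{j\in J}$ have rank at least $(1-\varepsilon)n$.*

**Proof** Because of the random constants, (a) fails with probability at most $4^n(1-2^{-b})^M\le4^ne^{-2n}$.

Let $V\subseteq\mathbb F_2^n$ be a subspace of dimension less than $(1-\varepsilon)n$. There is a set $I$ of more than $\varepsilon n$ indices whose unit vectors are independent modulo $V$. Consider a sum of $d$ random unit vectors. With probability at most $(1-\varepsilon)^d\le e^{-6}$, none of the $d$ indices is in $I$. Otherwise, condition on the position of the first index in $I$ and on all other indices. At most one value of the remaining index puts the sum in $V$. Hence the sum lies in $V$ with probability at most $e^{-6}+1/(\varepsilon n)<2^{-8}$.

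Now expose $h$ such rows one at a time. Call a row *wasted* if the earlier rows have rank less than $(1-\varepsilon)n$ and it lies in their span. At least $h/2$ rows are wasted with probability at most $2^h2^{-4h}=2^{-3h}$. A failure of (b) is such an event with $h=b$. A failure of (c) is such an event with $h=wb\ge2n$. The total probability is at most $2M2^{-3b}+2M^w2^{-3wb}=o(1)$. ∎

Fix maps satisfying Lemma 4. The system $P_n$ has $N=2n$ integer variables $x,y\in[0,1]^n$, and it expresses that $\phi_j(x)\ne\psi_j(y)$ for all $j$. For each $j$, consider the at most $2bd$ variables chosen for $\phi_j$ and $\psi_j$. For every assignment $\alpha$ to them that makes $\phi_j(x)=\psi_j(y)$, include the clause inequality

$$\sum_{i:\,\alpha_i=0}z_i+\sum_{i:\,\alpha_i=1}(1-z_i)\ge1,\qquad z=(x,y).\tag{1}$$

Together with the bounds, there are at most $M2^{2bd}+4n=n^{O(1/\varepsilon^2)}$ inequalities. By (a) they have no 0-1 solution.

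For 0-1 vectors $x$ and $y$, define subsets of $E=[M]\times\mathbb F_2^b$ by

$$A(x)=\{(j,\phi_j(x)):j\in[M]\},\qquad B(y)=\{(j,\psi_j(y)):j\in[M]\}.$$

Put $\kappa=n^3$. Since $2^{b/2}\ge\kappa$, parts (b) and (c) give the following facts, and the same facts for $B$.

**(F1)** An element of $E$ lies in $A(x)$ for at most $2^n/\kappa$ vectors $x$.

**(F2)** A $w$-element subset of $E$ is contained in $A(x)$ for at most $2^{\varepsilon n}$ vectors $x$.

### 3.2 A mixed system

This construction uses two published results.

**Theorem 5** (Spielman [23]) *There is a constant $0<\gamma\le1$ such that, for every $k$, one can construct in polynomial time a boolean circuit with $k$ inputs, $O(k)$ two-input gates and $r=\Theta(k)$ outputs whose outputs on distinct inputs differ in at least $\gamma r$ positions.*

**Theorem 6** (Alon [1]) *For every fixed even $\Delta\ge4$ and all large $r$, one can construct in polynomial time a $\Delta$-regular graph on $r$ vertices whose nontrivial eigenvalues have absolute value at most $2\sqrt\Delta$.*

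By repeating an output and decreasing $\gamma$, we may assume that $r$ is odd. Fix an even $\Delta$ with $2/\sqrt\Delta<\gamma/4$, and let $G$ be the graph on $[r]$ from Theorem 6. It is connected. By the expander mixing lemma, any two sets of at least $\gamma r/4$ vertices are joined by an edge. Orient its $m=\Delta r/2$ edges arbitrarily, and let $\partial$ be its $r\times m$ incidence matrix, with $+1$ at tails and $-1$ at heads.

The system $Q_n$ has two parts. The first computes a codeword from $x\in\{0,1\}^n$. The second uses this codeword to select an infeasible flow problem on $G$.

**The codeword.** Let $h=\lceil\log n\rceil$, $q=2^h$ and $k=\lceil n/h\rceil$. A *word* is a string of $h$ bits, which we also read as an integer in $\{0,\dots,q-1\}$. Pad $x$ with zeros, cut it into $k$ words, and run the circuit of Theorem 5 on these words bitwise. Distinct vectors $x$ give output words that differ in at least $\gamma r$ positions.

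Each gate $i$ receives two variables $s_i,t_i\in[0,q^2]$. For every node $i$ of the circuit and every word $a$, define an affine function $\delta_{i,a}$. If $i$ is an input, $\delta_{i,a}$ is the Hamming distance from its block of $x$ to $a$, written as an affine function of $x$. If $i$ is a gate, then $\delta_{i,a}=t_i-2as_i+a^2$.

Suppose gate $i$ has inputs $i',i''$. For all words $a',a''$, on which the gate returns $a$, include

$$|s_i-a|\le q^2(\delta_{i',a'}+\delta_{i'',a''}),\qquad|t_i-a^2|\le q^2(\delta_{i',a'}+\delta_{i'',a''}).\tag{2}$$

**The flow problem.** Take a prime $p$ with $mq^2<p\le2mq^2$, and put

$$\Theta=(2m\Delta p)^{2m+1},\qquad R=2^{n+6}\Theta^7 .$$

Note that $r\le2m\le\Theta$. Introduce variables $y\in[-R,R]^{2m}$. Give each triple $(e,a,a')$, consisting of an edge and two words, its own residue $\tau\in[p-1]$, and let

$$\ell_{e,a,a'}(y)=\sum_{i=1}^{2m}(\tau^{i-1}\bmod p)\,y_i .$$

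Any $2m$ or fewer of these forms are linearly independent, because modulo $p$ they are rows of a Vandermonde matrix.

Identify vertex $j$ of $G$ with output $j$ of the circuit, and let $\Gamma_j$ consist of $j$ and its neighbors. For every $j$ and every assignment $\alpha$ of words to $\Gamma_j$, include

$$\sum_{e=(j,i)}\ell_{e,\alpha_j,\alpha_i}(y)-\sum_{e=(i,j)}\ell_{e,\alpha_i,\alpha_j}(y)\ \ge\ 1-\Theta R\sum_{i\in\Gamma_j}\delta_{i,\alpha_i}.\tag{3}$$

The system $Q_n$ consists of (2), (3), the stated bounds and $0\le x\le1$, with $x$ declared integer. It has $n+O(n/\log n)$ variables and $n^{O(1)}$ inequalities. Its coefficients have $O(n)$ bits, and it can be constructed in polynomial time.

For $v\in\{0,1\}^n$, let $c_1(v),\dots,c_r(v)$ be the output words. Let $L_v$ be the $m\times2m$ matrix whose row for the edge $e=(i,j)$ is $\ell_{e,c_i(v),c_j(v)}$. Put $W_v=\partial L_v$.

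**Lemma 7** *If $x=v\in\{0,1\}^n$, then (2) forces $(s_i,t_i)=(a,a^2)$, where $a$ is the word computed at gate $i$. With these values and $\|y\|\le R$, all inequalities of $Q_n$ hold except possibly $r$ of them, which read $W_vy\ge\mathbf 1$. In particular, no point of $Q_n$ has $x\in\{0,1\}^n$.*

**Proof** We show by induction along the circuit that $\delta_{i,a}$ is zero for the word computed at $i$ and at least 1 for all other words. This is clear for inputs. At a gate, the instance of (2) for the true input words forces the stated values, and the other instances then hold. These values make $\delta_{i,a}=(s_i-a)^2$ for every word $a$.

If $\alpha$ agrees with the output words, then (3) is row $j$ of $W_vy\ge\mathbf 1$. Otherwise its right side is at most $1-\Theta R$ and its left side is at least $-2m\Delta pR$, so it holds. Finally, the rows of $W_v$ sum to zero, so $W_vy\ge\mathbf 1$ has no solution. ∎

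For $v\ne v'$, let $G_{vv'}$ be the spanning subgraph of $G$ formed by the edges with an endpoint in $Z=\{j:c_j(v)\ne c_j(v')\}$. These are exactly the edges for which $L_v$ and $L_{v'}$ select different forms.

**Lemma 8** *$G_{vv'}$ has a connected component with more than $r/2$ vertices.*

**Proof** Otherwise the components can be grouped into two sides with at least $r/4$ vertices each. One side contains at least $\gamma r/2$ vertices of $Z$. An edge of $G$ joins one of these vertices to the other side. This edge belongs to $G_{vv'}$, a contradiction. ∎

## 4 Complexity of split-cut proofs for 0-1 systems

We walk down a halfspace tree for $P_n$ while maintaining a product set $X\times Y$ of 0-1 points. Points of this set may violate the inequalities met so far, but only in a restricted way. Put

$$K=\kappa^w2^{\varepsilon n},\qquad\eta=4/n^2 .$$

We have $4w/\kappa\le\eta$. Also $w\log\kappa\le\frac67\varepsilon n+3\log n$, so for large $n$

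$$K\le2^{2\varepsilon n-3}.\tag{4}$$

A *family* is a pair $(X,C)$ with $\emptyset\ne X\subseteq\{0,1\}^n$, $|C|\le w$, and $C\subseteq A(x)$ for all $x\in X$. We call $C$ its *core* and $\kappa^{|C|}|X|$ its *weight*. The family is *$\lambda$-spread* if each $e\in E\setminus C$ lies in $A(x)$ for at most $\lambda|X|/\kappa$ vectors $x\in X$. *Spread* means 1-spread. Families $(Y,D)$ are defined in the same way with $B$ in place of $A$.

A *state* is a pair of families $(X,C),(Y,D)$ with $C\cap D=\emptyset$. Its weight is the smaller of the two weights, and it is $\lambda$-spread if both families are. We say that it *lies in* any set containing $X\times Y$.

A halfspace $H$ is *tame* on $X\times Y$ if, for each $x\in X$, there is a set $F\subseteq A(x)$ with $|F|\le w$ such that

$$F\cap B(y)\ne\emptyset\quad\text{for all }y\in Y\text{ with }(x,y)\notin H .$$

Tameness passes to smaller product sets. A halfspace containing $X\times Y$ is tame, with $F=\emptyset$. Every inequality (1) is tame, with $F=\{(j,\phi_j(x))\}$.

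**Lemma 9** *If a state $(X,C),(Y,D)$ is 4-spread, then any $2n+1$ halfspaces that are tame on $X\times Y$ have a common point.*

**Proof** Since $D$ is disjoint from $C$, at most $4w|X|/\kappa<|X|$ vectors $x\in X$ have $A(x)\cap D\ne\emptyset$. Fix any other $x$, and take the union of its sets $F$ for the given halfspaces. This union has at most $(2n+1)w$ elements, none of them in $D$. It therefore meets $B(y)$ for at most $4(2n+1)w|Y|/\kappa<|Y|$ vectors $y\in Y$. For any other $y$, the point $(x,y)$ lies in all the halfspaces. ∎

**Lemma 10** *(a) For every family $(X,C)$ of weight greater than $K$, there is a spread family $(X',C')$ with $X'\subseteq X$ and at least the same weight.*

*(b) Let $(X,C),(Y,D)$ be a 4-spread state of weight $\Phi$, with $(1-\eta)\Phi>K$. Then a spread state of weight at least $(1-\eta)\Phi$ lies in $X\times Y$.*

**Proof** (a) By (F2), a family of weight greater than $K$ has $|C|<w$. If the family is not spread, some $e\notin C$ lies in $A(x)$ for more than $|X|/\kappa$ of its vectors. Keep only these vectors and add $e$ to $C$. The result is a family of larger weight. This step can be repeated fewer than $w$ times. The same argument applies to families $(Y,D)$.

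(b) Delete from $X$ the vectors with $A(x)\cap D\ne\emptyset$. They form at most an $\eta$ fraction. Apply (a) to get a spread family $(X',C')$; its core is disjoint from $D$. Next delete from $Y$ the vectors with $B(y)\cap C'\ne\emptyset$. Since $C'\cap D=\emptyset$, these also form at most an $\eta$ fraction. Apply (a) again. The new core is disjoint from $C'$. ∎

**Lemma 11** *Let $(X,C),(Y,D)$ be a state, $H$ a halfspace, and $t>K$. Then one of the following holds.*

*(i) A spread state of weight at least $t$ lies in $(X\times Y)\setminus H$.*

*(ii) There are sets $X_0,Y_0$ with $\kappa^{|C|}|X_0|<t$ and $\kappa^{|D|}|Y_0|<t$ such that $H$ is tame on $(X\setminus X_0)\times(Y\setminus Y_0)$.*

**Proof** Write $H$ as $f^Tx+g^Ty\le\beta$, or with strict inequality. Call $x\in X$ *supported* if there is a spread family $(X_x,C_x)$ of weight at least $t$ with

$$C_x\subseteq A(x),\qquad X_x\subseteq\{x'\in X:f^Tx'\ge f^Tx\}.$$

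Fix one such family for each supported $x$, and let $X_0$ be the set of unsupported vectors. Suppose $\kappa^{|C|}|X_0|\ge t$. Lemma 10(a) then gives a spread family of weight at least $t$ inside $X_0$. A member of this family minimizing $f^Tx$ is supported, a contradiction. Thus $\kappa^{|C|}|X_0|<t$. Define $(Y_y,D_y)$ and $Y_0$ in the same way, using $g$.

Let $x$ and $y$ be supported, with $(x,y)\notin H$. Then all of $X_x\times Y_y$ is outside $H$. If $C_x\cap D_y=\emptyset$ for some such pair, (i) holds. Otherwise $C_x$ meets $D_y\subseteq B(y)$ for every such pair, and (ii) holds with $F=C_x$. ∎

For integers $S\ge1$, define $\omega(S)=2KS\,(1-\eta)^{-\lfloor\log S\rfloor}$.

**Lemma 12** *Let $u$ be a node of a halfspace tree for $P_n$, and let its subtree have $S$ leaves. Suppose $(X,C),(Y,D)$ is a spread state and all labels on the path to $u$ are tame on $X\times Y$. Then the state has weight less than $\omega(S)$.*

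**Proof** We use induction on $S$. Suppose the weight is $\rho S\ge\omega(S)$. We descend from $u$, keeping the cores $C$ and $D$ fixed. At a node with $S'$ leaves we maintain sets $X'\subseteq X$ and $Y'\subseteq Y$ such that

$$|X'|\ge\frac{S'}S|X|,\qquad|Y'|\ge\frac{S'}S|Y|,\tag{5}$$

and all labels on the path from the root are tame on $X'\times Y'$. By (5), this state has weight at least $\rho S'$, and it is 4-spread when $S'\ge S/4$.

Suppose $S'>S/2$. The current node cannot be a leaf. If it were, Helly's theorem would give at most $2n+1$ halfspaces with empty intersection, each a label on the path or an inequality of $P_n$. All of these are tame, contrary to Lemma 9. This also settles the case $S=1$.

Let $H$ label the edge to a child with at least $S'/2$ leaves, and let the other child have $S''$ leaves. Apply Lemma 11 to the current state with

$$t=\rho S''\ge\omega(S'')>K .$$

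In case (i), a spread state of weight at least $\omega(S'')$ lies in the label of the other edge. The earlier labels remain tame on it, which contradicts the induction hypothesis. So (ii) holds. Since $\rho S\le\kappa^{|C|}|X|$, we get $|X_0|<(S''/S)|X|$, and likewise for $Y_0$. Delete these two sets and follow the edge labelled $H$. Both (5) and tameness are preserved.

Stop at the first node with $S'\le S/2$. There $S'>S/4$, so the state is 4-spread. Moreover $\lfloor\log S'\rfloor\le\lfloor\log S\rfloor-1$, and hence

$$(1-\eta)\rho S'\ge\omega(S')>K .$$

Lemma 10(b) now gives a spread state of weight at least $\omega(S')$ at this node. This again contradicts the induction hypothesis. ∎

**Theorem 13** *For fixed $0<\varepsilon<1/2$ and all large $n$, every halfspace tree for $P_n$ has more than $2^{(1-2\varepsilon)n+1}$ leaves.*

**Proof** Let the tree have $S$ leaves; we may assume $S\le2^n$. By (F1), the state with $X=Y=\{0,1\}^n$ and empty cores is spread. Lemma 12 at the root gives

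$$2^n<2KS(1-4/n^2)^{-n}\le4KS .$$

Now apply (4). ∎

Lemma 2 turns this into our first result.

**Corollary 14** *For every fixed $0<\varepsilon<1/2$ and all large even $N$, there is a system of $N^{O(1/\varepsilon^2)}$ clause inequalities and bounds in $N$ 0-1 variables that has no 0-1 solution and has the following property. Every split-cut proof for it has length at least $2^{(1/2-\varepsilon)N}$, and every branch-and-cut proof for it has at least this size.*

Several ingredients of this section come from earlier work. The sets $F$ are the fences of Haken and Cook [16], applied after dividing the variables into two halves as in [13, 18, 22]. Enlarging a core until the family is spread is the usual step in sunflower and lifting arguments, and Lemma 11 is a version of the triangle lemmas in [14, 20]. Treating the smaller and larger subtrees differently appears in [12, 15], and Helly's theorem is used at the leaves in [7].

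The exponent $1/2$ comes from two further points. In Lemma 4, a core of size $O(\varepsilon n/\log n)$ already leaves at most $2^{\varepsilon n}$ vectors. In Lemma 12, the weight stays proportional to the number of leaves, up to a total factor of two.

## 5 Complexity of split-cut proofs for mixed systems

To each $v\in\{0,1\}^n$ we attach $r$ integer points, each violating one inequality of $Q_n$. A majority vote among these points leads $v$ to a leaf of the tree. We will show that different vectors $v$ reach different leaves.

**Lemma 15** *Let $W$ be a nonzero integer matrix with $2m$ columns and entries of absolute value at most $\Delta p$.*

*(a) There is an integer $\theta\in[1,\Theta]$ such that, for every $u$ in the image of $W$, the system $Wy=\theta u$ has a solution with $\|y\|\le\Theta\|u\|$. This solution is integral if $u$ is.*

*(b) The kernel of $W$ has a basis of integer vectors $g_i$ with $\|g_i\|\le\Theta$, in which every $a\in\ker W$ has coordinates of absolute value at most $\|a\|$.*

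**Proof** All minors of $W$ have absolute value at most $\Theta/(2m)$. Take a largest nonsingular submatrix, and let $\theta$ be the absolute value of its determinant. Call the columns outside it free. For (a), set the free coordinates to zero and use Cramer's rule. For (b), let $g_i$ be the kernel vector with entry $\theta$ in the $i$th free coordinate and zero in the other free coordinates. Its remaining entries are minors of $W$, up to sign. ∎

The matrix $L_v$ has full row rank and $G$ is connected. Hence the image of $W_v$ consists of all vectors with coordinate sum zero. By Lemma 15(a), there are an integer $\theta_v\in[1,\Theta]$ and integer vectors $\xi_{v,j}$, $j\in[r]$, with

$$W_v\xi_{v,j}=\theta_v(\mathbf 1-re_j),\qquad\|\xi_{v,j}\|\le\Theta^2,\tag{6}$$

where $e_j$ is the $j$th unit vector.

**Lemma 16** *Let $v\ne v'$, and let $i,j$ lie in the same component of $G_{vv'}$. Then $\xi_{v,i}-\xi_{v,j}=a+a'$ for some $a\in\ker W_v$ and $a'\in\ker W_{v'}$ of norm at most $2\Theta^3$.*

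**Proof** Sending flow along a path in $G_{vv'}$ gives a vector $f\in\mathbb R^m$, zero outside $G_{vv'}$, with $\partial f=r\theta_v(e_j-e_i)$ and $\|f\|\le\Theta^2$. Consider the equations

$$L_va'=f,\qquad L_{v'}a'=0 .$$

For an edge outside $G_{vv'}$, the two equations coincide. After removing these repetitions, at most $2m$ distinct forms remain, and they are linearly independent. Lemma 15(a), after division by $\theta$, gives a solution with $\|a'\|\le\Theta^3$. Clearly $a'\in\ker W_{v'}$. By (6), the vector $a=\xi_{v,i}-\xi_{v,j}-a'$ lies in $\ker W_v$, and its norm is at most $2\Theta^2+\Theta^3\le2\Theta^3$. ∎

Let $U_v=\{a\in\ker W_v:\|a\|\le4\Theta^3\}$. We regard its elements as vectors of the whole space that vanish outside the $y$-coordinates.

**Lemma 17** *Let $\mathcal H$ be a set of at most $2^{n+1}$ halfspaces, and let $v\in\{0,1\}^n$. There is an integer vector $y_v\in\ker W_v$ with the following properties. Let $z_{v,j}$ be the integer point with $x=v$, with the values of $s,t$ from Lemma 7, and with $y=y_v+\xi_{v,j}$.*

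*(a) For each $j$ and each $H\in\mathcal H$, the set $z_{v,j}+U_v$ is contained in $H$ or disjoint from $H$.*

*(b) Each inequality of $Q_n$ holds on all of $z_{v,j}+U_v$ for all but at most one $j$.*

**Proof** Let $(g_i)$ be the basis of $\ker W_v$ from Lemma 15(b). Put $y_v=\sum_i\lambda_ig_i$, where the $\lambda_i$ are independent and uniform in $[T]$, and $T=2^{n+5}\Theta^5$.

Fix $j$ and a halfspace in $\mathcal H$, given by $c^Tz\le\beta$ or $c^Tz<\beta$. Let $\mu=\max_i|c^Tg_i|$. If $\mu=0$, then $c^Tz$ is constant on $z_{v,j}+U_v$. Otherwise, $|c^Ta|\le4\Theta^4\mu$ for all $a\in U_v$, so (a) can fail only if

$$|c^Tz_{v,j}-\beta|\le4\Theta^4\mu .$$

Take an index $i$ attaining $\mu$ and fix the other multipliers. At most $9\Theta^4$ values of $\lambda_i$ satisfy this inequality. Therefore (a) fails with probability at most $r2^{n+1}\cdot9\Theta^4/T<1$.

On $z_{v,j}+U_v$ we always have $\|y\|\le T\Theta^2+\Theta^2+4\Theta^3\le R$. By Lemma 7, only the rows of $W_vy\ge\mathbf 1$ can fail there. By (6), only row $j$ does. This proves (b). ∎

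**Theorem 18** *For all large $n$, every halfspace tree for $Q_n$ has at least $2^n$ leaves.*

**Proof** Suppose a tree has fewer leaves. Its set $\mathcal H$ of labels has fewer than $2^{n+1}$ members, so we may apply Lemma 17 to every $v$.

Say that $v$ *accepts* a halfspace $H$ if $z_{v,j}+U_v\subseteq H$ for more than $r/2$ indices $j$. By Lemma 17(b), $v$ accepts every inequality of $Q_n$. At an internal node, each integer point $z_{v,j}$ lies in exactly one outgoing label. As $r$ is odd, Lemma 17(a) shows that $v$ accepts one of the two labels. Following accepted labels leads $v$ to a leaf.

Two vectors $v\ne v'$ must reach the same leaf. By Lemma 8, $G_{vv'}$ has a component $I$ with $|I|>r/2$. Fix $i\in I$ and let

$$z^*=\tfrac12(z_{v,i}+z_{v',i}).$$

Consider any halfspace $H$ accepted by both $v$ and $v'$. Since $|I|>r/2$, there are $j,j'\in I$ with

$$z_{v,j}+U_v\subseteq H,\qquad z_{v',j'}+U_{v'}\subseteq H .$$

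Lemma 16, used twice, gives

$$z_{v,i}-z_{v,j}=a_1+a_1',\qquad z_{v',i}-z_{v',j'}=a_2+a_2',$$

where $a_1,a_2\in\ker W_v$, $a_1',a_2'\in\ker W_{v'}$, and all four norms are at most $2\Theta^3$. Thus $a_1+a_2\in U_v$ and $a_1'+a_2'\in U_{v'}$, and

$$z^*=\tfrac12(z_{v,j}+a_1+a_2)+\tfrac12(z_{v',j'}+a_1'+a_2')\in H .$$

The point $z^*$ does not depend on $H$. It therefore lies in $Q_n$ and in every label on the path to the common leaf. This contradicts Definition 1(ii). ∎

Halfspace trees do not depend on which variables are declared integer. Lemmas 2 and 3 therefore give our second result.

**Corollary 19** *Let $n$ be large, and declare each of the $O(n/\log n)$ variables of $Q_n$ other than $x$ to be continuous or integer, in any way. The shortest split-cut proof for $Q_n$ has length at least $2^{n-1}$ and at most $2^n-1$. Every branch-and-cut proof for $Q_n$ with $\ell$ leaves and $s$ cuts satisfies*

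$$\ell+2s\ge2^n,$$

*and complete enumeration of $x$ attains equality.*

The midpoint step is modelled on the hiding sets of Kaibel and Weltge [19], whose use for branching trees is discussed in [15]. A hiding set cannot have more points than the system has inequalities. Replacing each point by a majority vote removes this limit. The flow problem is a real analogue of Tseitin's formulas on expanders [24]. Hirsch and Sluch [17] also choose large values for variables after seeing the proof, in their lower bound for resolution over cutting planes without the boolean bounds.
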